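# How Many Agents Can Be Critical? Sharp Rates for Node Dropout in Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an agent is marginalized out of a factored Markov decision process (MDP), the value of the new system has been identified with the marginalized value of the old one. This identity is false in general, and we ask for how many agents it can fail by $\varepsilon$. The coupling between agents is arbitrary, and only a bounded level of noise is assumed. If the survivors marginalize the missing agent jointly, the number of such agents is bounded independently of the population size. Its worst-case order is $\varepsilon^{-2}$ below an explicit critical discount factor, $\varepsilon^{-2}\log(1/\varepsilon)$ at it, and an explicit larger power of $1/\varepsilon$ above it. If each survivor marginalizes separately, every agent can cause a constant error. We also show that $\sqrt N$ is the threshold for simultaneous random dropouts among $N$ agents.

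## I. Introduction

A controller of a large multi-agent system needs to know which agents it can afford to lose. Factored MDPs [3] are a natural setting for this question, since the agents move independently given the current state, while each may react to all the others.

Fiscko, Kar, and Sinopoli [1] model the loss of an agent by averaging its substate out of the transition kernel. To evaluate policies before dropout occurs, they use an identity stating that the new value is the same average of the old value [1, Lemma 1], [2, Theorem 1]. The first average is applied at every time step and the second only once, so the two need not agree. Their difference measures how much the system relies on the actual behavior of the agent. We call an agent *$\varepsilon$-critical* if this difference is at least $\varepsilon$ on average. Can all agents be critical at once, and if not, how many can be?

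Sensitivity bounds in networked reinforcement learning rely on sparse or weak coupling [4], [5], which the model of [1] does not have. The closest results concern pivotal players. A bounded function of independent noisy inputs has $O(\varepsilon^{-2})$ inputs with effect $\varepsilon$ [6], [7], and pairwise independence suffices [8]. Related bounds on the effect of a single-period deviation limit the incentives available in large repeated games [9]–[11]. Dropout, however, is permanent. The survivors can accumulate evidence about who is missing and move to states in which that agent is pivotal. To our knowledge, the sharp effect of such a permanent change has not been determined.

The goal of this paper is to determine it. For noise level $b$ and discount factor $\gamma$, we show that the worst-case error of the average agent has exact order

$$N^{-1/2},\qquad \sqrt{(\log N)/N},\qquad N^{-(1-1/p)}$$

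according as $\gamma$ is below, at, or above $\gamma_c=(b-1+1/b)^{-1/2}$. In the last case, $p\in(1,2)$ solves $\gamma^p(b^p+b^{1-p})=b+1$. The $\varepsilon^{-2}$ law for pivotal players therefore extends to permanent dropout exactly when $\gamma<\gamma_c$. The lower bounds hold for every agent of a single system. The upper bounds require joint marginalization: we show that the two forms of marginalization used interchangeably in [1] behave differently.

Section II defines the model. Section III treats agent-wise marginalization and develops the tools for the joint case. Section IV proves the main theorems, and Section V evaluates the exponents.

## II. Problem Setup

### A. Preliminaries

Each agent $n\in\{1,\dots,N\}$ has a finite substate space $S_n$ and a finite action space. As in [1], the kernel and the policy factor as

$$P(s'|s,\alpha)=\prod_nP_n(s_n'|s,\alpha_n),\qquad \pi(\alpha|s)=\prod_n\pi_n(\alpha_n|s).$$

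The reward is $\frac1N\sum_nr_n(s_n,\alpha_n)$ with $r_n\in[0,1]$. Fix $\pi$, and let $r(s)\in[0,1]$ be the expected reward in state $s$. The closed-loop kernel is $Q(s'|s)=\prod_nQ_n(s_n'|s)$. For $\gamma\in(0,1)$, the value is $V=\sum_{t\ge0}\gamma^tQ^tr$.

**Assumption 1.** The entries of $Q$ are positive. For some $b>1$, the marginals $\mu_n$ of its stationary distribution $\mu$ satisfy

$$1/b\le \mu_n(x)/Q_n(x|s)\le b\quad\text{for all }n,x,s.$$

For example, if all $P_n(x|s,\alpha_n)\ge p_{\min}$ with $0<p_{\min}<1/2$, one may take $b=(1-p_{\min})/p_{\min}$. Each $Q_n$ may depend on the whole state, and one agent may affect all the others by a constant amount.

Throughout, $c$ and $C$ denote positive constants that depend only on $b$ and $\gamma$ and may change from line to line.

### B. Dropout

Suppose agent $n$ leaves, and let $\bar s$ be the state of the survivors. The reward becomes $\bar r(\bar s)=\sum_x\mu_n(x)r(\bar s,x)$. There are two ways to marginalize the kernel.

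**Option 1: Joint.** At each step one stand-in substate is drawn, and everyone reacts to it:

$$\bar Q(\bar s'|\bar s)=\sum_x\mu_n(x)\prod_{m\ne n}Q_m(s_m'|\bar s,x).$$

**Option 2: Agent-wise.** Each survivor uses its own draw:

$$\bar Q(\bar s'|\bar s)=\prod_{m\ne n}\sum_x\mu_n(x)Q_m(s_m'|\bar s,x).$$

These are the closed-loop forms of equations (3) and (2) of [1], respectively. When each $\pi_m$ reads only $s_m$, they agree with marginalizing $P$ and $\pi$ separately. For other policies, Option 1 means that the controller uses the same draw as the agents. All our lower bounds use systems with a single action, where this distinction does not arise.

### C. Error Measure

Let $U_n=\sum_{t\ge0}\gamma^t\bar Q^t\bar r$ be the post-dropout value, and define

$$\Delta_n(\bar s)=U_n(\bar s)-\sum_x\mu_n(x)V(\bar s,x),\qquad e_n=\mathbb E_\mu|\Delta_n|.$$

The identity of [1] asserts that $\Delta_n=0$. Averaging over $\mu$ corresponds to dropout during stationary operation. Agent $n$ is *$\varepsilon$-critical* if $e_n\ge\varepsilon$.

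## III. Method

### A. Limitations of Agent-Wise Marginalization

Under Option 2, the survivors lose any coordination that the missing agent provided. Every agent may provide such coordination.

**Proposition 1.** For every $b>1$ and all large $N$, there is a system satisfying Assumption 1 in which Option 2 gives $\Delta_n(\bar s)\le-c$ for all $n$ and $\bar s$.

*Proof.* Choose $\delta\in(0,1)$ with $(1+\delta)^2\le b(1-\delta)^2$. Let $s_m=(z_m,y_m)\in\{\pm1\}^2$ and $r_m=\mathbf 1\{y_m=1\}$. Given $s$, all new coordinates are independent, with

$$\mathbb Ez_m'=\delta\prod_jz_j,\qquad \mathbb Ey_m'=\delta J(z),\qquad J(z)=\mathbf 1\Big\{\Big|\sum_jz_j\Big|\ge\delta N\Big\}.$$

The entries of $Q_m$, and hence of $\mu_m$, lie between $(1-\delta)^2/4$ and $(1+\delta)^2/4$. Thus Assumption 1 holds.

Before dropout, the $z_m'$ are conditionally i.i.d. with mean $\pm\delta$. The central limit theorem gives $\mathbb EJ=1/2+o(1)$ at all times $t\ge1$. The expected reward at each time $t\ge2$ is therefore $1/2+\delta/4+o(1)$.

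After dropout, $z_n$ is replaced in the product by its stationary mean, whose modulus is at most $\delta$. The surviving $z_m'$ then have conditional means of modulus at most $\delta^2$. Hence $\mathbb EJ=o(1)$ for $t\ge1$, and the expected reward for $t\ge2$ is $1/2+o(1)$.

Times $0$ and $1$ contribute $O(1/N)$ to $\Delta_n$. Thus $\Delta_n(\bar s)\to-\delta\gamma^2/(4(1-\gamma))$, uniformly in $n$ and $\bar s$. ∎

Option 1 is used from now on.

### B. Occupancy Ratios

Including the stand-in in the state gives a kernel on the original space,

$$Q^{(n)}(s'|s)=Q(s'|s)\,\ell_n(s,s'),\qquad \ell_n(s,s')=\frac{\mu_n(s_n')}{Q_n(s_n'|s)}.$$

Let $V^{(n)}$ be its value for the reward $r$. Then $U_n(\bar s)=\sum_x\mu_n(x)V^{(n)}(\bar s,x)$, because both sides solve the same Bellman equation. Also, $\mu Q^{(n)}$ is the product of $\mu_n$ and the stationary law of the survivors. Consequently,

$$\mathbb E_\mu\Delta_n=\mu Q^{(n)}(V^{(n)}-V),\qquad e_n\le\mu Q^{(n)}|V^{(n)}-V|.\tag{1}$$

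Define the one-step effect and the discounted occupancy ratio by

$$g_n=(Q^{(n)}-Q)V,\qquad w_n(s)=\frac1{\mu(s)}\sum_{t\ge0}\gamma^t\big(\mu(Q^{(n)})^t\big)(s).$$

Put $\theta=1/(b+1)$. Let $\xi$ equal $b$ with probability $\theta$ and $1/b$ otherwise. It has mean $1$ and variance $(b-1)^2/b$. A convex function lies below its chord, so every mean-one variable $\ell\in[1/b,b]$ satisfies

$$\mathbb Eh(\ell)\le\mathbb Eh(\xi)\quad\text{for all convex }h.\tag{2}$$

The next lemma combines the standard resolvent identity with the orthogonality argument for pivotal players [8].

**Lemma 1.** Both $e_n$ and $|\mathbb E_\mu U_n-\mathbb E_\mu V|$ are at most $\mathbb E_\mu[w_n|g_n|]$. Moreover, for every $s$,

$$\sum_ng_n(s)^2\le\frac{(b-1)^2}{4b(1-\gamma)^2}.$$

*Proof.* Subtracting the Bellman equations gives

$$V^{(n)}-V=\sum_{t\ge0}\gamma^{t+1}(Q^{(n)})^tg_n.$$

With (1), this bounds $e_n$. It also gives

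$$\mathbb E_\mu U_n-\mathbb E_\mu V=\mu Q^{(n)}(V^{(n)}-V)+\mu g_n=\mathbb E_\mu[w_ng_n].$$

For $s'\sim Q(\cdot|s)$, the variables $\ell_n-1$ are independent and centered. Their variances are at most $(b-1)^2/b$ by (2). Since $g_n(s)=\mathbb E[(\ell_n-1)V(s')]$ and $\operatorname{Var}V(s')\le1/(4(1-\gamma)^2)$, Bessel's inequality completes the proof. ∎

Thus few agents are pivotal in any one state. However, $w_n$ may be large exactly where agent $n$ is pivotal. To control this, take independent copies $\xi_t$ of $\xi$ and set

$$Y_t=\gamma^t\xi_1\cdots\xi_t,\qquad W=\sum_{t\ge0}Y_t.$$

**Lemma 2.** For every nonnegative, nondecreasing, convex $h$ on $[0,\infty)$, we have $\mathbb E_\mu h(w_n)\le\mathbb Eh(W)$.

*Proof.* Let $w^j$ and $W^j$ be the sums defining $w_n$ and $W$, truncated at $t=j$. Both equal $1$ for $j=0$. If $(s,s')$ is a stationary transition, then

$$w^{j+1}(s')=\mathbb E\big[1+\gamma\ell_n(s,s')w^j(s)\,\big|\,s'\big].$$

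Apply Jensen's inequality, then (2) conditionally on $s$, and then the induction hypothesis for the function $x\mapsto\mathbb Eh(1+\gamma\xi x)$. With $\xi$ independent of everything else, this gives

$$\mathbb Eh(w^{j+1})\le\mathbb Eh(1+\gamma\xi w^j)\le\mathbb Eh(1+\gamma\xi W^j)=\mathbb Eh(W^{j+1}).$$

The result follows by monotone convergence. ∎

## IV. Analysis

Let $\gamma_c=(\mathbb E\xi^2)^{-1/2}=(b-1+1/b)^{-1/2}$. The function $q\mapsto\mathbb E(\gamma\xi)^q$ is strictly convex, equals $\gamma$ at $q=1$, and equals $\gamma^2/\gamma_c^2$ at $q=2$. For $\gamma\ge\gamma_c$, there is therefore a unique $p\in(1,2]$ with

$$\mathbb E(\gamma\xi)^p=\gamma^p\,\frac{b^p+b^{1-p}}{b+1}=1.\tag{3}$$

The derivative there, $\rho=\mathbb E[(\gamma\xi)^p\log(\gamma\xi)]$, is positive. The number $p$ is the Kesten–Goldie tail exponent of $W$ [12], [13], although the estimates needed here will be proved directly. Define

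$$R_k=\begin{cases}k^{-1/2},&\gamma<\gamma_c,\\ \sqrt{\log(2k)/k},&\gamma=\gamma_c,\\ k^{-(1-1/p)},&\gamma>\gamma_c.\end{cases}$$

### A. Upper Bound

**Theorem 1.** Under Assumption 1, every set $B$ of $k\ge1$ agents satisfies

$$\frac1k\sum_{n\in B}e_n\le CR_k.$$

The same bound holds with $|\mathbb E_\mu U_n-\mathbb E_\mu V|$ in place of $e_n$.

The constant does not depend on $N$, the substate spaces, the coupling, or the mixing time. Taking $B$ to be the set of $\varepsilon$-critical agents bounds their number in the three regimes by

$$O(\varepsilon^{-2}),\qquad O(\varepsilon^{-2}\log(1/\varepsilon)),\qquad O(\varepsilon^{-p/(p-1)}).\tag{4}$$

*Proof.* Let $w=(w_n)_{n\in B}$. By Lemma 1 and Cauchy–Schwarz, it suffices to show $\mathbb E_\mu\|w\|_2\le CkR_k$.

For $a>0$, put $h(x)=\max_{0\le u\le1}(ux-au^2/2)$. Lemma 2 applies to $h$, and $h(x+y)\le x^2/(2a)+y$ for $x,y\ge0$. Choosing $u_n=w_n/\|w\|_2$ shows that

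$$\|w\|_2\le a/2+\sum_{n\in B}h(w_n).$$

For a stopping time $\tau$, split $W$ into $W'=\sum_{t<\tau}Y_t$ and $W''=\sum_{t\ge\tau}Y_t$. Lemma 2 and optimization over $a$ yield

$$\mathbb E_\mu\|w\|_2\le\sqrt{k\,\mathbb E[(W')^2]}+k\,\mathbb EW''.\tag{5}$$

Given $\xi_1,\dots,\xi_t$, the mean of $\sum_{u\ge t}Y_u$ is $Y_t/(1-\gamma)$. With $\Sigma=\sum_t\mathbb E[Y_t^2;\,t<\tau]$, it follows that

$$\mathbb E[(W')^2]\le\frac{2\Sigma}{1-\gamma},\qquad \mathbb EW''=\frac{\mathbb E[Y_\tau;\,\tau<\infty]}{1-\gamma}.$$

If $\gamma<\gamma_c$, take $\tau=\infty$. Then $\Sigma=(1-\gamma^2/\gamma_c^2)^{-1}$ and $W''=0$, which proves the claim.

Otherwise, let $x=k^{1/p}$ and $\tau=\inf\{t:Y_t\ge x\}$. By (3), $Y_t^p$ is a martingale. For every $T$, we have $\mathbb EY_{T\wedge\tau}^p=1$ and $Y_{T\wedge\tau}\le bx$. In particular, $\mathbb E[Y_\tau;\tau<\infty]\le x^{1-p}$, so the second term of (5) is at most $Ck^{1/p}$.

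If $\gamma>\gamma_c$, summing the expected increments of $Y_t^2$ gives

$$\Big(\frac{\gamma^2}{\gamma_c^2}-1\Big)\sum_{t<T}\mathbb E[Y_t^2;\,t<\tau]=\mathbb EY_{T\wedge\tau}^2-1\le(bx)^{2-p}.$$

The first term of (5) is then at most $Ck^{1/p}$. If $\gamma=\gamma_c$, the same calculation for $Y_t^2\log Y_t$ gives

$$\rho\sum_{t<T}\mathbb E[Y_t^2;\,t<\tau]=\mathbb E[Y_{T\wedge\tau}^2\log Y_{T\wedge\tau}]\le\log(bx).$$

The first term is then at most $C\sqrt{k\log(2k)}$. ∎

Theorem 1 yields a confidence statement of the kind sought in [1]. Let $\hat V$ be the mean discounted return of $|D|$ independent stationary pre-dropout trajectories of length $H$. By Hoeffding's inequality, with probability at least $1-2e^{-2|D|(1-\gamma)^2\zeta^2}$,

$$|\hat V-\mathbb E_\mu U_n|\le\zeta+\frac{\gamma^H}{1-\gamma}+CR_k$$

holds simultaneously for all agents $n$, with fewer than $k$ exceptions.

### B. Lower Bound

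**Theorem 2.** Fix $b>1$ and $\gamma\in(0,1)$. For all large $N$, there is a system satisfying Assumption 1, with eight substates per agent, one action, and indicator rewards, such that

$$e_n\ge\mathbb E_\mu\Delta_n\ge cR_N\quad\text{for every agent }n.$$

Hence Theorem 1 and all three counts in (4) are sharp. Selecting the least important agent does not improve the worst-case order.

The system repeatedly tests whether each agent has been replaced, in the manner of Page's sequential test [14]. It has no noiseless memory, so it stores the test records in an error-correcting code carried by the agents not under test. Such use of codes for noisy memory is classical [15]. We first analyze the records as if they were stored perfectly.

Let $\Omega$ consist of an idle symbol $\circ$ and all finite $\pm1$ words with nonnegative partial sums, including the empty word $\varnothing$. A record $v\in\Omega$ is updated from inputs $z\in\{\pm1\}$ and $u\in\{0,1\}$ by the following map $\Phi(v,z,u)$:

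- The idle record becomes $\varnothing$ if $u=1$, and stays idle otherwise.
- A word $v$ becomes the word $vz$ if $vz\in\Omega$, and becomes idle otherwise.

Fix $\eta\in(0,1)$ and let $\Pr(u=1)=\eta$. Let $K_0$ and $K_1$ be the resulting kernels when $\Pr(z=1)$ equals $\theta$ and $1-\theta$, respectively. Write $p_0(v)$ and $p_1(v)$ for the probabilities of a word under these two letter distributions.

Words in $\Omega$ satisfy $p_0(v)\le\sqrt{p_0(v)p_1(v)}$. Those of length $j$ therefore have total $p_0$-mass at most $\beta^j$, where $\beta=2\sqrt b/(b+1)<1$. The stationary law $\lambda$ of $K_0$ satisfies $\lambda(v)=\eta\lambda(\circ)p_0(v)$ on words. Define

$$\nu=\lambda K_1,\qquad d_i=\sum_{t\ge0}\gamma^t\nu K_i^t,\qquad \psi=\frac{d_1-d_0}{\lambda}.$$

The function $\psi$ is integrable and has mean zero under $\lambda$.

**Lemma 3.** If $\omega_1,\dots,\omega_N$ are i.i.d. with law $\lambda$, then $\mathbb E|\sum_n\psi(\omega_n)|\ge cNR_N$ for large $N$. Here $c$ may also depend on $\eta$.

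*Proof.* The Marcinkiewicz–Zygmund inequality [16] states that independent, centered, integrable variables satisfy $\mathbb E|\sum X_n|\ge c_0\,\mathbb E(\sum X_n^2)^{1/2}$ for a universal $c_0>0$. It thus suffices to bound $\mathbb E(\sum\psi(\omega_n)^2)^{1/2}$ from below.

This quantity is at least $\sqrt N\,\mathbb E_\lambda|\psi|$. If $\psi$ vanished, the equations $d_i=\nu+\gamma d_iK_i$ would give $d_0K_0=d_0K_1$. At the one-letter word $+1$, this reads $d_0(\varnothing)\theta=d_0(\varnothing)(1-\theta)$, which is false. This settles the case $\gamma<\gamma_c$.

Now let $\gamma\ge\gamma_c$. Since $\nu(\varnothing)=\lambda(\varnothing)$, each word satisfies

$$d_1(v)/\lambda(v)\ge Y(v):=\gamma^{|v|}p_1(v)/p_0(v).$$

Since $K_1\le bK_0$ entrywise, we also have $d_0/\lambda\le b/(1-\gamma)$.

By (3), $\tilde p(z)=p_0(z)(\gamma b^z)^p$ is a distribution on letters, and $p_0(v)=\tilde p(v)Y(v)^{-p}$. Under $\tilde p$, the walk $\log Y$ has drift $\rho>0$, so the letters also have positive mean. With some probability $c_1>0$, their partial sums stay nonnegative forever and $Y\to\infty$. Summing over the words at which $Y$ first reaches $x\ge1$ gives

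$$\lambda(Y\ge x)\ge\lambda(\varnothing)\,c_1(bx)^{-p}.$$

Hence $\lambda(\psi\ge x)\ge cx^{-p}$ for all $x\ge1$.

If $p<2$, then $\max_n\psi(\omega_n)\ge N^{1/p}$ with probability at least $1-e^{-c}$, which suffices. If $p=2$, let $Z=\sum_n\min\{\psi(\omega_n)^2,N\}$. Then $\mathbb EZ\ge cN\log N$ and $\operatorname{Var}Z\le N\,\mathbb EZ$. By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with probability tending to one. ∎

*Proof of Theorem 2.*

**Step 1: Constants and code.** Consider product laws on $(z,y)\in\{\pm1\}^2$, and call the one with $\Pr(z=1)=1-\theta$ and $\mathbb Ey=0$ the reference law. Choose $\delta\in(0,\theta/2)$ so small that every product law with $|\Pr(z=1)-(1-\theta)|\le2\delta$ and $|\mathbb Ey|\le\delta$ is entrywise within a factor $b$ of the reference law.

Give records the sizes $\|\circ\|=0$ and $\|v\|=|v|+1$. Choose $\kappa\in(0,1/9]$ with $\kappa\log(1/\kappa)+\kappa/(1-2\kappa)\le\delta^2/300$. The set $\mathcal C=\{\omega\in\Omega^N:\sum_n\|\omega_n\|\le\kappa N\}$ then satisfies

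$$|\mathcal C|\le\kappa^{-\kappa N}\Big(\sum_v\kappa^{\|v\|}\Big)^N\le e^{\delta^2N/300}.$$

Two independent uniform vectors in $\{\pm1\}^N$ have inner product of modulus above $N/8$ with probability at most $2e^{-N/128}$. By a union bound, there are codewords $\chi(\omega)\in\{\pm1\}^N$, $\omega\in\mathcal C$, whose pairwise inner products have modulus at most $N/8$.

Call a law on $\Omega$ *light* if, for each $j$, it gives mass at most $\eta\beta^j$ to words of length $j$. Both $\lambda$ and $K_0^t(\circ,\cdot)$ are light. A light law satisfies $\mathbb E\beta^{-\|v\|/2}\le1+C\eta$. By Chernoff's bound, we may fix $\eta$ so small that $\lambda(\circ)\ge1-\delta/4$ and

$$\Pr\Big(\sum_n\|\omega_n\|>\kappa N/2\Big)\le e^{-cN}\tag{6}$$

for any $N$ independent records with light laws.

**Step 2: The system.** Let $s_n=(z_n,y_n,u_n)\in\{\pm1\}^2\times\{0,1\}$ and $r_n=\mathbf 1\{z_n=1\}$. Let $\hat\omega(y)\in\mathcal C$ maximize $|\langle\chi(\omega),y\rangle|$, with ties broken by a fixed order. Define

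$$M(s)=\big(\Phi(\hat\omega_n(y),z_n,u_n)\big)_{n\le N}$$

if this vector lies in $\mathcal C$. Otherwise *reset* $M(s)$ to the all-idle vector.

Put $f(\omega)=\mathbf 1\{\sum_n\psi(\omega_n)>0\}$. For $\omega\in\mathcal C$, let $I(\omega)\ge8N/9$ be the number of idle records, and set $F(\omega)=Nf(\omega)/(2I(\omega))\in[0,1]$. Take parameters $q_n\in[1-\theta-\delta,1-\theta+\delta]$, to be fixed in Step 5.

Given $s$ with $M(s)=\omega$, all new coordinates are independent, $\Pr(u_n'=1)=\eta$, and

$$\begin{array}{lll}
\omega_n\ne\circ:&\Pr(z_n'=1)=\theta,&\mathbb Ey_n'=0,\\[2pt]
\omega_n=\circ:&\Pr(z_n'=1)=q_n+\delta F(\omega),&\mathbb Ey_n'=\delta y_1\chi_n(\omega).
\end{array}$$

This kernel is positive. It is invariant under negating both $y$ and $y'$, so $\mu$ is invariant under negating $y$. It follows that under $\mu_n$ the three coordinates are independent, $y_n$ is uniform, and $\Pr(u_n=1)=\eta$.

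**Step 3: Decoding.** Under $Q$ or any $Q^{(n)}$, at most $\kappa N+1\le N/8$ coordinates of $y'$ have mean zero. The others have the means $\delta y_1\chi_m(\omega)$. Thus

$$|\mathbb E\langle\chi(\omega),y'\rangle|\ge7\delta N/8,\qquad |\mathbb E\langle\chi(\omega'),y'\rangle|\le\delta N/4\quad(\omega'\ne\omega).$$

By Hoeffding's inequality, all these inner products are within $\delta N/4$ of their means, except with probability $2|\mathcal C|e^{-\delta^2N/32}$. Hence $\hat\omega(y')=M(s)$ except with probability $e^{-cN}$, uniformly in $s$ and $q$.

Call the chain with kernel $K_0^{\otimes N}$ the *free chain*. Idle records ignore $z$. Therefore, over $T$ steps of $Q$, the process $M(s_t)$ is within $Te^{-cN}$ in total variation of the free chain modified to reset whenever it leaves $\mathcal C$.

**Step 4: The stationary records.** We claim that, uniformly in $q$,

$$d_{TV}\big(\text{law of }M\text{ under }\mu,\ \lambda^{\otimes N}\big)\le e^{-cN}.\tag{7}$$

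We use the following case of [17, Theorem 15.0.1]. Suppose an irreducible aperiodic countable chain $K$ has a function $L\ge1$ with $KL<\infty$ everywhere and $KL\le\beta L$ outside one state, where $\beta<1$. Then its distance to stationarity after $t$ steps from $v$ is at most $C_1L(v)e^{-c_2t}$, for some constants $C_1,c_2>0$.

For $K_0$, take $L(\circ)=1$ and $L(v)=b^{(1+\sum_iv_i)/2}$, so that $K_0L=\beta L$ on words. Set $T=N^2$. From any start in $\mathcal C$, the free chain is then within $e^{-N}$ of $\lambda^{\otimes N}$ at all times $t\ge T$.

Run the chain with resets for $2T$ steps. Using the same inputs, run a second chain that allows resets only in the first $T$ steps. The second chain lies in $\mathcal C$ at time $T$, so its final law is within $e^{-N}$ of $\lambda^{\otimes N}$.

The two chains differ only if the second leaves $\mathcal C$ during $(T,2T]$. By considering its last reset, this requires one of the following to be outside $\mathcal C$ at such a time: the free chain from the initial state, or a free chain started all-idle at some time $t'\le T$. By the mixing bound and (6), the total probability is $O(T^2e^{-cN})$. Step 3 and stationarity now give (7).

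**Step 5: Calibration.** Let $a_n=\mu(M_n\ne\circ)$ and $F_n=\mathbb E_\mu[F(M)\mid M_n=\circ]$. By (7), $a_n\le\delta/2$ for large $N$. Stationarity gives

$$\mu(z_n=1)=a_n\theta+(1-a_n)(q_n+\delta F_n).$$

This equals $1-\theta$ exactly when

$$q_n=1-\theta+\frac{(1-2\theta)a_n}{1-a_n}-\delta F_n.$$

The right side lies in $[1-\theta-\delta,1-\theta+\delta]$. It is continuous in $q$, since the stationary law of a positive kernel is continuous in its entries. Brouwer's theorem gives a $q$ solving all $N$ equations.

For this $q$, the stationary law of $(z_n,y_n)$ is the reference law. The ratio $\mu_n/Q_n$ equals $b^{\pm1}$ for an agent under test, and lies in $[1/b,b]$ for an idle agent by Step 1. Thus Assumption 1 holds. Moreover, under $Q^{(n)}$, the inputs to record $n$ are those of $K_1$.

**Step 6: The value.** Let $t\le\sqrt N$. By Steps 3–5, the laws of $M$ under $\mu(Q^{(n)})^{t+1}$ and $\mu Q^{(n)}Q^t$ are within $e^{-cN}$ of

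$$\nu K_1^t\otimes\lambda^{\otimes(N-1)}\quad\text{and}\quad\nu K_0^t\otimes\lambda^{\otimes(N-1)},$$

respectively, where the first factor is record $n$. Resets are negligible by (6), because the other records remain stationary and record $n$ grows by at most $t+1$.

With $\omega=M(s)$, the expected next reward is

$$Qr(s)=\frac\delta2f(\omega)+\frac1N\sum_m\big(\theta\mathbf 1\{\omega_m\ne\circ\}+q_m\mathbf 1\{\omega_m=\circ\}\big),$$

and $|Q^{(n)}r-Qr|\le1/N$. The summands with $m\ne n$ have equal means under the two product laws. Times beyond $\sqrt N$ contribute $O(\gamma^{\sqrt N})$ to the values. Therefore (1) gives

$$\mathbb E_\mu\Delta_n=\frac{\gamma\delta}2\,\mathbb E_{\lambda^{\otimes N}}[\psi(\omega_n)f(\omega)]+O(1/N).$$

By symmetry and $\mathbb E_\lambda\psi=0$, the last expectation equals $\frac1{2N}\mathbb E|\sum_m\psi(\omega_m)|$. Since $1/N=o(R_N)$, Lemma 3 completes the proof. ∎

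### C. Multiple Dropouts

Following [2], suppose a set $X$ of agents leaves, and at each step their substates are drawn from the joint marginal $\mu_X$. Define $\Delta_X$ and $e_X$ as before, with $\mu_X$ in place of $\mu_n$.

**Theorem 3.** Under Assumption 1, a uniformly random set $X$ of $k$ agents satisfies

$$\mathbb Ee_X\le\sum_{t\ge1}\gamma^t\min\{1,\,2b^{t+1}k/\sqrt N\}.$$

This tends to zero if $k=o(\sqrt N)$. Conversely, for large $N$, the system of Proposition 1 has $e_X\ge c$ for every $X$ of size $\lceil\sqrt N\rceil$.

Unlike the single-agent rate, this threshold does not depend on $\gamma$. The upper bound uses the second-moment method of sparse detection [18].

*Proof.* Let $s_{-1},s_0,\dots$ be a stationary trajectory. Independently, draw $\tilde s_0,\tilde s_1,\dots$ i.i.d. from $\mu$, and set

$$L_t^X=\prod_{u=0}^t\prod_{n\in X}\frac{Q_n(s_{u,n}|\tilde s_u)}{Q_n(s_{u,n}|s_{u-1})}.$$

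Given the past and $\tilde s_u$, the factors at time $u$ are independent. They have mean one and are at most $b^2$, so their second moments lie in $[1,b^2]$.

Since $\mu_X=\mathbb E\prod_{n\in X}Q_n(\cdot|\tilde s_u)$, weighting by $L_t^X$ replaces $X$ by stand-ins at times $0,\dots,t$. Let $\sigma_X$ be the sign of $\Delta_X(\bar s_0)$, and put $Z_t^X=\sigma_X(L_t^X-L_0^X)$. Then

$$e_X=\sum_{t\ge1}\gamma^t\,\mathbb E[Z_t^Xr(s_t)],$$

and each expectation is at most $1$.

If $|X\cap X'|=j$, conditioning on time $0$ gives

$$|\mathbb E[Z_t^XZ_t^{X'}]|\le b^{2j}(b^{2tj}-1)\le b^{2(t+1)j}-1.$$

For independent uniform $X,X'$ and $x\ge0$,

$$\mathbb E(1+x)^j\le\sum_i\binom ki(xk/N)^i\le e^{xk^2/N}.$$

The average of $Z_t^X$ over $X$ thus has second moment at most $e^a-1$, where $a=b^{2(t+1)}k^2/N$. This is at most $2a$ when $a\le1$. Cauchy–Schwarz gives the stated bound, and dominated convergence gives the limit.

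For the converse, the product $\prod_mz_m$ has stationary mean of modulus at most $\delta^N$. At each time $t\ge1$, the stand-ins therefore share a bias $\pm\delta$, which is opposite to that of the survivors with probability $1/2+o(1)$. In that case the conditional mean of $\sum_mz_m$ has modulus at most $\delta N-2\delta\sqrt N$, and the central limit theorem gives $\Pr(J=1)\le1/2-c$. Otherwise $\Pr(J=1)=1/2+o(1)$.

The expected reward at every time $t\ge2$ is thus lower than before dropout by a constant. Times $0$ and $1$ contribute $O(N^{-1/2})$, so $\Delta_X\le-c$. ∎

## V. Numerical Example

Take $b=2$, which covers binary agents whose transition probabilities lie in $[1/3,2/3]$. Then $\gamma_c=\sqrt{2/3}\approx0.816$. Evaluating (3) at $p=3/2$, $4/3$, and $10/9$ gives the last three rows below.

| Discount factor | Worst-case average error | Worst-case number of $\varepsilon$-critical agents |
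|---|---|---|
| below $\gamma_c$ | $N^{-1/2}$ | $\varepsilon^{-2}$ |
| $\gamma_c$ | $\sqrt{(\log N)/N}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| $\approx0.896$ | $N^{-1/3}$ | $\varepsilon^{-3}$ |
| $\approx0.928$ | $N^{-1/4}$ | $\varepsilon^{-4}$ |
| $\approx0.975$ | $N^{-1/10}$ | $\varepsilon^{-10}$ |

Common discount factors thus lie above the transition even for very noisy agents. For general $b$, expanding (3) at $p=1$ shows that

$$\frac p{p-1}\sim\frac{(b-1)\log b}{(b+1)(1-\gamma)}\qquad(\gamma\to1).$$

The exponent in the number of critical agents grows linearly with the effective horizon.

## VI. Conclusion

Marginalizing a value function does not give the value of the marginalized system. Under joint marginalization, it is nevertheless accurate to $\varepsilon$ for all but a bounded number of agents, whatever the coupling. We determined the worst-case order of that number at every discount factor and noise level. No such guarantee holds when the survivors marginalize separately, which is a reason to broadcast one shared stand-in for a lost agent. The results concern a fixed policy and dropout during stationary operation. Policies reoptimized after each dropout, and the exact rate for $1\ll k\ll\sqrt N$ simultaneous dropouts, remain to be studied.
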